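# Sample-Optimal Score-Based Causal Discovery of Latent Variable Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng et al. (2024) showed that minimizing model dimension identifies a linear Gaussian latent variable causal model up to algebraic equivalence in the large sample limit. We strengthen this to a finite-sample guarantee, and determine the optimal sample size when the measured variables fall into unknown clusters with disjoint sets of latent parents. The causal structure among the latent variables is arbitrary and may be hierarchical. Suppose there are $m$ measured variables, at least $s$ indicators per directly measured latent variable, loadings of order $\lambda$, and a margin $\beta$ separating the latent structure from its competitors. With $\rho=\min(1,s\lambda^2)$, recovery with probability $1-\delta$ takes

$$\Theta\left(\frac{\log(m/\delta)}{\lambda^2\rho}+\frac{\log(m/(s\delta))}{\beta^2\rho^2}\right)$$

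samples. One scoring function attains this rate without knowing $s$, $\lambda$, $\beta$ or the number of latent variables. In contrast, the BIC score can still fail with exponentially many samples on a model for which $O(\log m)$ suffice.

## 1. Introduction

Questionnaire items and brain voxels are noisy indicators of quantities that cannot be observed. Learning how these quantities cause one another requires finding both which indicators belong together and how their latent parents are connected. Indicators are often numerous and individually weak, so the number of samples required is a central question.

Early methods for this task test tetrad or rank constraints (Silva et al., 2006; Huang et al., 2022). Ng et al. (2024) gave a score-based method with identifiability guarantees. Their Theorem 1 states that, under generalized faithfulness, a graph of least dimension that generates the population covariance is algebraically equivalent to the true graph. Their Theorem 2 sharpens this to Markov equivalence for 1-factor models. Dong et al. (2026) extended the theory to groups of $k$ latent variables with $2k$ pure children and gave a greedy search. These guarantees are asymptotic. Consistency results for a fixed number of variables are also known for mixed graphs (Zhou et al., 2026; Asiaee et al., 2026) and for exploratory factor analysis (Nguyen & Hirose, 2026), where relations among latent variables are not the target.

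Rates in high dimension are known for parts of the problem. Gao et al. (2022) treat fully observed DAGs. Ver Steeg et al. (2019) give a lower bound for non-overlapping factors, and Bing et al. (2020) estimate overlapping clusters. Closest to our work, Bunea et al. (2020, Theorem 3.2) find the minimax threshold for recovering the clusters when these have equal sizes, one factor each, and loadings all equal to one. Their threshold corresponds to the first term of our rate. We allow unknown loadings, unequal clusters and several factors per cluster, and we also recover the latent causal structure.

**Contributions.**

- We give a finite-sample version of the algebraic equivalence theorem for any class of graphs (Theorem 1).
- We show that BIC, which Ng et al. use in practice, can fail at sample sizes exponential in $m$ (Theorem 2).
- Our main result is a score with minimax optimal sample complexity for clustered models (Theorems 3 and 4).
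- For 1-factor models, we obtain Markov equivalence with generalized faithfulness replaced by a condition that is also necessary for the guarantee of Ng et al. (Corollary 1).

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, the operator norm, or the $L^2$ norm of a random variable, and $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$. The coordinate vectors are $e_i$. Throughout, $m\ge2$ and $0<\delta\le1/4$. Constants hidden in $\lesssim$, $\gtrsim$, $O(\cdot)$ and $\Theta(\cdot)$ depend only on the parameters $k$ and $\kappa$ of Section 4.

## 2. Latent Variable Models and Confidence Sets

### 2.1. Problem Setting

Latent variables $L$ and measured variables $X\in\mathbb R^m$ follow

$$L=A_LL+E_L,\qquad X=A_XL+E_X.$$

The coefficient matrices are supported on a DAG $\mathcal G$, and the noise terms are independent centered Gaussians with positive variances. Let $\mathcal M(\mathcal G)$ be the set of covariance matrices of $X$ obtained in this way, $\dim(\mathcal G)$ its dimension, and $H(\mathcal G)$ the set of polynomials vanishing on it. Graphs with the same $H$ are *algebraically equivalent*.

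We observe $T$ independent samples with covariance $\Sigma\in\mathcal M(\mathcal G^*)$, and search a class $\mathbb G$ containing $\mathcal G^*$. We call $\mathcal G\in\mathbb G$ a *rival* if $\dim(\mathcal G)\le\dim(\mathcal G^*)$ and $H(\mathcal G)\ne H(\mathcal G^*)$. We use *generalized faithfulness* (Ghassami et al., 2020) only in the following form: if $\Sigma$ satisfies all constraints in $H(\mathcal G)$, then $H(\mathcal G)\subseteq H(\mathcal G^*)$.

Let $\mathbb G_1$ denote the class of 1-factor graphs, in which every measured variable has one parent and every latent variable has at least three measured children. For these graphs, $\dim(\mathcal G)$ is $2m$ plus the number of latent edges (Ng et al., 2024, Proposition 2).

### 2.2. Formulation of Confidence Sets

Let $S$ be the uncentered empirical covariance of $N$ samples. For a finite family $\mathcal V$ of subspaces of $\mathbb R^m$, with maximal dimension $p$, and a level $\alpha$, define

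$$\varepsilon=\frac{\sqrt p+\sqrt{2\log(2|\mathcal V|/\alpha)}}{\sqrt N},$$

$$\mathcal C(S,\mathcal V,\alpha)=\Big\{\Sigma'\succ0:\ \big|\|u\|_S-\|u\|_{\Sigma'}\big|\le\varepsilon\|u\|_{\Sigma'}\ \text{ for all }u\in V\in\mathcal V\Big\}.$$

**Lemma 1 (Coverage and accuracy).** *For fixed $\mathcal V$, this set contains $\Sigma$ with probability at least $1-\alpha$. If it contains $\Sigma$ and $\Sigma'$, and $\varepsilon\le1/2$, then*

$$|u^\top(\Sigma'-\Sigma)v|\le16\varepsilon\|u\|_\Sigma\|v\|_\Sigma\qquad\text{for all }u,v\in V\in\mathcal V.\tag{1}$$

The proof is in Appendix A.1.

## 3. Score-Based Identification from Finite Samples

### 3.1. Identification up to Algebraic Equivalence

The score of Ng et al. equals $\dim(\mathcal G)$ if $S\in\mathcal M(\mathcal G)$, and $\infty$ otherwise. At any finite $T$, it is almost surely infinite for every graph that imposes a nontrivial equality constraint. We therefore select the simplest model that meets a confidence set, a principle that goes back at least to Donoho (1988).

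Let $\mathcal V_0$ consist of the coordinate planes. Set $\operatorname{score}_0(\mathcal G)=\dim(\mathcal G)$ if $\mathcal M(\mathcal G)$ meets $\mathcal C(S,\mathcal V_0,\delta)$, and $\infty$ otherwise. Define

$$\Delta=\inf\left\{\max_{i,j}\frac{|\Sigma'_{ij}-\Sigma_{ij}|}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}:\ \Sigma'\in\mathcal M(\mathcal G),\ \mathcal G\text{ a rival}\right\}.$$

**Theorem 1 (Finite-sample algebraic equivalence).** *If $T>48^2\log(m/\delta)/\min(\Delta,1)^2$, then with probability at least $1-\delta$ every minimizer of $\operatorname{score}_0$ over $\mathbb G$ is algebraically equivalent to $\mathcal G^*$. If $\mathbb G$ is finite and generalized faithfulness holds, then $\Delta>0$.*

The short proof is in Appendix A.2. This score examines two variables at a time and cannot pool weak indicators. Section 4 removes that loss.

### 3.2. Sample Complexity of the BIC Score

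Let $\ell(\Sigma')=\frac T2\big(\operatorname{tr}(S\Sigma'^{-1})+\log\det\Sigma'\big)$, and let $\ell(\mathcal G)$ be its infimum over $\mathcal M(\mathcal G)$. The BIC score is $\ell(\mathcal G)+\frac12\dim(\mathcal G)\log T$. It is known to overfit in large model spaces (Chen & Chen, 2008). Here the effect is severe, because there are exponentially many ways to split a cluster and each costs one degree of freedom.

**Theorem 2 (Failure of BIC).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $m$ be even, let $\mathcal G^*$ have one latent variable with $m$ children, and let $\Sigma=I+\mathbf 1\mathbf 1^\top$. With probability tending to one as $m\to\infty$, uniformly in $T\ge m^{c_0}$, some $\mathcal G\in\mathbb G_1$ with two latent variables satisfies*

$$\dim(\mathcal G)=\dim(\mathcal G^*)+1,\qquad \ell(\mathcal G)\le\ell(\mathcal G^*)-c_1m.$$

*On this event, BIC prefers $\mathcal G$ to $\mathcal G^*$ if $T<e^{2c_1m}$.*

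The proof is in Appendix A.3. Any penalty below $c_1m$ per degree of freedom fails in the same way. Theorem 3 below recovers this graph from $O(\log(m/\delta))$ samples.

## 4. Linear Clustered Latent Variable Models

**Definition 1 (Clustered graph).** A graph is *clustered of width $k$* if its measured variables can be partitioned into clusters $\mathbf C_1,\dots,\mathbf C_n$ such that all variables in $\mathbf C_a$ have the same parent set $F_a$. The *covers* $F_a$ must be disjoint, with sizes $1\le k_a\le k$. The partition and the sizes form the *measurement model*, whose *cost* is the pair $(\sum_ak_a,-n)$. Costs are ordered lexicographically.

The latent DAG is unrestricted and may contain variables with no measured children.

Transform each cover linearly so that its covariance is the identity. Then $X_i=b_i^\top F_a+E_i$ for $i\in\mathbf C_a$, and

$$\Sigma=BRB^\top+\Omega.\tag{2}$$

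Here $B$ is the block matrix of loadings $b_i\in\mathbb R^{k_a}$, the matrix $R\succ0$ has identity diagonal blocks, and $\Omega$ is positive diagonal. We call any triple of this form, for any measurement model of width $k$, a *representation*.

Let $\mathcal R(\mathcal G)$ be the set of matrices $R$ obtained from all parameters of $\mathcal G$ and all such transformations. Then $\mathcal M(\mathcal G)$ consists of the matrices (2) with $R\in\mathcal R(\mathcal G)$. For $J\subseteq\mathbf C_a$, let $B_J$ have rows $b_i^\top$, $i\in J$. For the true representation, we call $J$ a *basis* if $|J|=k_a$ and $\sigma_{\min}(B_J)\ge\lambda$.

**Assumption 1.** *For some $\lambda>0$, $\kappa\ge2$, $\beta\in(0,1]$ and integer $s\ge2$, the true representation satisfies:*

1. *$\Sigma_{ii}\le1$ and $\lambda\le\|b_i\|\le\kappa\lambda$ for all $i$.*
2. *Each cluster $\mathbf C_a$ contains $s$ disjoint bases. It also contains a* core*: a set of $2k_a$ variables, any $k_a$ of which form a basis.*
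3. *Every principal submatrix of $R$ formed by at most $k+1$ covers has least eigenvalue at least $1/\kappa$.*
4. *If a rival $\mathcal G$ has the true measurement model, then $\max_{a,b}\|R'_{ab}-R_{ab}\|\ge\beta$ for all $R'\in\mathcal R(\mathcal G)$.*

These conditions quantify properties that hold generically. If each cover has $2k_a$ children with generic loadings, then conditions 1–3 hold for some $\lambda$, $\kappa$ and $s$ after multiplying $X$ by a scalar. Our procedure is unaffected by that scaling. By (2), condition 4 holds for some $\beta$ whenever $\Delta>0$, and hence under generalized faithfulness for finite $\mathbb G$.

The setting thus includes $\mathbb G_1$, the models of Dong et al. (2026) in which all measured variables are pure children, and arbitrary hierarchies built above them.

### 4.1. Formulation of the Score

We test candidate graphs on weighted averages of indicators, which we learn from the data. Such averages are called parcels in psychometrics (Little et al., 2002). We use them as instruments in the spirit of Bollen (1996), with sample splitting as in Angrist & Krueger (1995).

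**Definition 2 (Pilot and parcel).** An *$(r,\kappa)$-pilot* is a representation $(\tilde B,\tilde R,\tilde\Omega)$ together with a number $\tilde\lambda>0$ and $r$ disjoint *marked* subsets of size $\tilde k_a$ in each of its clusters. We require $\|\tilde b_i\|\le\kappa\tilde\lambda$ for all $i$, and $\sigma_{\min}(\tilde B_J)\ge\tilde\lambda$ for all marked $J$. For a family $\mathcal P$ of marked subsets of one cluster, the corresponding *parcel* is

$$Y=\frac{\tilde\lambda}{|\mathcal P|}\sum_{J\in\mathcal P}\tilde B_J^{-1}X_J.$$

Each coordinate of $Y$ equals $y^\top X$ for a *weight vector* $y$. It has at most $k|\mathcal P|$ nonzero entries, each at most $1/|\mathcal P|$ in absolute value.

Let $S_1,S_2,S_3$ be the empirical covariances of three disjoint batches of $\lfloor T/3\rfloor$ samples.

**Algorithm 1 (Confidence set for given $\kappa$ and $\alpha$).**

1. Initialize $W=\{e_1,\dots,e_m\}$. For $r=1,\dots,m$, let $\mathcal V_r$ consist of the coordinate subspaces of dimension at most $2kr$. Choose any $(r,\kappa)$-pilot whose covariance lies in $\mathcal C(S_1,\mathcal V_r,\alpha)$, if one exists. For each of its clusters, add to $W$ the weight vectors of the parcel formed from all $r$ marked sets.
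2. Let $\mathcal V'$ consist of the subspaces spanned by one vector of $W$ and at most $k+1$ coordinate vectors. Put $\mathcal C'=\mathcal C(S_2,\mathcal V',\alpha)$. Among the $(r,\kappa)$-pilots with $r\ge2$ and covariance in $\mathcal C'$, choose one of least cost and, subject to that, of largest $r$. If there is none, return $\mathcal C'$.
3. In each cluster of this pilot, form two parcels from disjoint families of $\lfloor r/2\rfloor$ marked sets. Let $\mathcal V''$ consist of the subspaces spanned by the weight vectors of two of these parcels. Return $\mathcal C'\cap\mathcal C(S_3,\mathcal V'',\alpha)$.

All conditions are semialgebraic, so the choices can be made measurably. Let $\mathcal C^*$ be the intersection of the outputs for $\kappa=2^j$ and $\alpha=\delta/(3\cdot2^j)$, over $j=1,\dots,T$. Our score, ordered lexicographically, is

$$\operatorname{score}(\mathcal G)=\begin{cases}\big(\operatorname{cost}(\mathcal G),\dim(\mathcal G)\big)&\text{if }\mathcal M(\mathcal G)\cap\mathcal C^*\ne\emptyset,\\ \infty&\text{otherwise.}\end{cases}$$

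Its only inputs are the data, $k$ and $\delta$. It is score equivalent, since Markov equivalent clustered graphs share their measurement model and their set $\mathcal M$.

### 4.2. Correctness and Optimality

Put $\rho=\min(1,s\lambda^2)$ and

$$T^*=\frac{\log(m/\delta)}{\lambda^2\rho}+\frac{\log(m/(s\delta))}{\beta^2\rho^2}.$$

**Theorem 3 (Correctness at the optimal rate).** *Let $\mathbb G$ be any class of clustered graphs of width $k$ containing $\mathcal G^*$, and let Assumption 1 hold. There is a constant $c(k,\kappa)$ such that, if $T\ge c(k,\kappa)T^*$, then with probability at least $1-\delta$ every minimizer of $\operatorname{score}$ over $\mathbb G$ has the true measurement model and is algebraically equivalent to $\mathcal G^*$.*

The proof is in Appendix A.4. The main difficulty is that the pilot of Step 1 need not have the right clusters. We show that its parcels nevertheless include a strong instrument for every combination of a few true latent variables. There are only polynomially many parcels, so the second batch can then place every variable correctly.

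**Theorem 4 (Lower bound).** *Let $s\ge3$, $m\ge2s$, $\lambda^2\le1/2$ and $\beta\le1/2$. Let $\mathbb G$ be a class of clustered graphs of width $k$ containing all graphs in $\mathbb G_1$ with at most one latent edge. Suppose an estimator is algebraically equivalent to $\mathcal G^*$ with probability at least $1-\delta$ under every model satisfying Assumption 1. Then $T\ge cT^*$ for an absolute constant $c>0$.*

The proof is in Appendix A.5.

**Remark 1.** For $s\ge\lambda^{-2}$ and fixed $\delta$, Theorem 3 needs $O((\lambda^{-2}+\beta^{-2})\log m)$ samples. In the single-edge models of Appendix A.5, the edge changes the law of any four measured variables by at most $4\lambda^4\beta^2$ in Kullback–Leibler divergence. A single tetrad or correlation test therefore needs at least order $\lambda^{-4}\beta^{-2}$ samples to detect it.

### 4.3. Markov Equivalence for 1-Factor Models

The matrix $R$ satisfies the *sparsest Markov representation* (SMR) condition of Raskutti & Uhler (2018) if every latent DAG that generates $R$ with no more edges than the true one is Markov equivalent to it.

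**Proposition 1 (Margin of 1-factor models).**

1. *Two graphs in $\mathbb G_1$ with the same measurement model are algebraically equivalent if and only if they are Markov equivalent.*
2. *For $\mathbb G=\mathbb G_1$, condition 4 of Assumption 1 holds for some $\beta>0$ if and only if $R$ satisfies SMR.*
3. *Let $\mathbb G\subseteq\mathbb G_1$ have latent in-degrees at most $d$. Suppose the principal submatrices of $R$ of size at most $d+2$ have eigenvalues at least $1/\kappa$. Suppose also that each latent partial correlation of order at most $d$ that $\mathcal G^*$ does not force to vanish has absolute value at least $\gamma$. Then condition 4 holds with $\beta=\gamma/(\kappa(d+1))$.*

Part 3 shows that the margin need not shrink as the graph grows.

**Corollary 1 (Markov equivalence).** *For $\mathbb G\subseteq\mathbb G_1$, Theorem 3 yields Markov equivalence. In particular, take $\mathbb G=\mathbb G_1$ and $\delta=1/T$. If all loadings are nonzero and $R$ satisfies SMR, then with probability tending to one all minimizers are Markov equivalent to $\mathcal G^*$. If SMR fails, the population score of Ng et al. has a minimizer that is not Markov equivalent to $\mathcal G^*$.*

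Both results are proved in Appendix A.6.

## 5. Conclusion and Discussion

We have turned the large-sample guarantee of Ng et al. into a finite-sample one, with a rate that is optimal for clustered models when $k$ and $\kappa$ are fixed. We have not optimized the dependence on these two parameters. Models with overlapping covers, or with covers that have fewer than $2k_a$ measured children, fall under Theorem 1 but not under the sharp rate. Our results are statistical: like the exact method of Ng et al., our procedure searches exhaustively, and the best rate attainable in polynomial time remains open.

# Supplementary Material

## A. Proofs

### A.1. Proof of Lemma 1

For an $N\times p$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$, every unit vector $x$ satisfies $|\|Gx\|-\sqrt N|\le\sqrt p+t$ (Davidson & Szarek, 2001, Theorem II.13). Apply this in a $\Sigma$-orthonormal basis of each $V$ and take a union bound. This gives coverage.

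If $\Sigma$ and $\Sigma'$ both lie in the set, then on $V$ the ratio $\|u\|_{\Sigma'}/\|u\|_\Sigma$ lies between $\frac{1-\varepsilon}{1+\varepsilon}$ and $\frac{1+\varepsilon}{1-\varepsilon}$. Hence $|u^\top(\Sigma'-\Sigma)u|\le16\varepsilon\|u\|_\Sigma^2$. Since $\Sigma'-\Sigma$ is symmetric, (1) follows. ∎

### A.2. Proof of Theorem 1

Since $\log(m/\delta)>2$, we have $\varepsilon\le3\sqrt{\log(m/\delta)/T}<\min(\Delta,1)/16$. On the coverage event, $\mathcal G^*$ has finite score. A minimizer $\hat{\mathcal G}$ therefore has $\dim(\hat{\mathcal G})\le\dim(\mathcal G^*)$ and generates some $\Sigma'$ in the confidence set. By (1), $\Sigma'$ is at distance less than $\Delta$ from $\Sigma$. So $\hat{\mathcal G}$ is not a rival.

For the second claim we use the dimension argument of Ng et al.:

$$H(\mathcal G)\subseteq H(\mathcal G^*)\ \Longrightarrow\ \mathcal G\text{ is not a rival}.\tag{3}$$

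Indeed, the Zariski closure of $\mathcal M(\mathcal G)$ is irreducible, being polynomially parameterized, so its proper subvarieties have smaller dimension. If $\mathbb G$ is finite and $\Delta=0$, then $\Sigma$ lies in the closure of $\mathcal M(\mathcal G)$ for some rival. Generalized faithfulness then contradicts (3). ∎

### A.3. Proof of Theorem 2

Put $\zeta=T^{-1/2}$. Write $O^*(x)$ for a quantity of norm at most $m^{O(1)}x$, with an exponent independent of $c_0$. For large $c_0$, every $O^*(\zeta)$ term below is $o(1)$, and every $O^*(\zeta^2)$ term is $o(\zeta)$. All events below have probability tending to one.

*The fit of the true graph.* By Markov's inequality, $S-\Sigma=O^*(\zeta)$. We have $\ell(\Sigma')-\ell(S)=\frac T2\sum_i\varphi(\mu_i)$, where $\varphi(x)=x-1-\log x$ and the $\mu_i$ are the eigenvalues of $\Sigma'^{-1}S$. Thus $\ell(\Sigma')\le\ell(\Sigma)$ implies $\Sigma'-\Sigma=O^*(\zeta)$.

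If also $\Sigma'=bb^\top+\Omega$, the identities $b_ib_j=\Sigma'_{ij}$ and $b_i^2=\Sigma'_{ij}\Sigma'_{il}/\Sigma'_{jl}$, for distinct $i,j,l$, give $b=\pm\mathbf 1+O^*(\zeta)$ and $\Omega=I+O^*(\zeta)$. So $\ell(\mathcal G^*)$ is attained at an interior point $\hat\Sigma=\hat b\hat b^\top+\hat\Omega$, and we may take the plus sign.

Stationarity says that $E=\hat\Sigma^{-1}(S-\hat\Sigma)\hat\Sigma^{-1}$ has zero diagonal and $E\hat b=0$. Since $E=O^*(\zeta)$, we get $E\mathbf 1=O^*(\zeta^2)$. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $P\hat\Sigma^{-1}=P+O^*(\zeta)$ and $P\hat b=O^*(\zeta)$, so

$$E=PEP+O^*(\zeta^2)=P(S-\hat\Omega)P+O^*(\zeta^2).\tag{4}$$

Taking traces gives $(1-1/m)\operatorname{tr}\hat\Omega=\operatorname{tr}(PS)+O^*(\zeta^2)$. As $T\operatorname{tr}(PS)\sim\chi^2_{T(m-1)}$, Chebyshev's inequality yields $\operatorname{tr}\hat\Omega=m+O(m\zeta)$.

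*Choice of a split.* Let $p=m/2$, and let $\xi_j\in\mathbb R^T$ hold the samples of $(X_{2j-1}-X_{2j})/\sqrt2$. These are independent standard Gaussian vectors. Choose signs $\sigma_j$ successively so that $V_j=\sum_{i\le j}\sigma_i\xi_i$ satisfies $\sigma_j\langle V_{j-1},\xi_j\rangle\ge0$. Then

$$\|V_j\|^2=\sum_{i\le j}\|\xi_i\|^2+2\sum_{2\le i\le j}\|V_{i-1}\|\,|g_i|,$$

where the $g_i=\langle V_{i-1},\xi_i\rangle/\|V_{i-1}\|$ are independent standard Gaussians. Chebyshev's inequality gives:

- $\sum_{i\le p}\|\xi_i\|^2\ge pT-m\sqrt T$;
- $\|V_j\|^2\ge pT/4$ for all $j\ge\lfloor p/2\rfloor$;
- $\sum_{i>p/2}|g_i|\ge p/4$.

The sign vector $z=\sum_j\sigma_j(e_{2j-1}-e_{2j})$ therefore satisfies

$$z^\top Sz=2\|V_p\|^2/T\ge m+(p^{3/2}/2-2m)\zeta.$$

Since $Pz=z$ and $z^\top\hat\Omega z=\operatorname{tr}\hat\Omega$, equation (4) gives $z^\top Ez\gtrsim m^{3/2}\zeta$.

*The gain in likelihood.* Let $\mathcal G$ have two adjacent latent variables whose children are given by the signs of $z$. Its dimension is $2m+1$. Put $w_i=z_i\hat b_i$. For $t>0$, the matrix $\hat\Sigma+tww^\top$ lies in $\mathcal M(\mathcal G)$: take the latent variables to be $F\pm\sqrt tF'$, with $F,F'$ independent standard Gaussians.

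Since $w=z+O^*(\zeta)$, we have $h:=w^\top\hat\Sigma^{-1}w=m+o(1)$, and $x:=1+w^\top Ew/h$ satisfies $x-1\gtrsim\sqrt m\,\zeta$. Choose $t$ with $1+th=x$. The Sherman–Morrison formula gives

$$\ell(\hat\Sigma)-\ell(\hat\Sigma+tww^\top)=\frac T2\left(\frac{xth}{1+th}-\log(1+th)\right)=\frac T2\varphi(x)\gtrsim m.\qquad∎$$

### A.4. Proof of Theorem 3

Increase $\kappa$ to a power of two, and consider the corresponding run of Algorithm 1. Write $T=T^*/\tau^2$. By choosing $c(k,\kappa)$ large, we may assume that $\tau$ is as small as needed and that $T\ge\log_2\kappa$. Since $\lambda<1$, the integer

$$r=\min(s,\lfloor\lambda^{-2}\rfloor)\quad\text{satisfies}\quad\rho/2\le r\lambda^2\le\rho\le1.$$

Each family of subspaces is independent of the batch on which it is tested. By Lemma 1 and a union bound, with probability at least $1-\delta$,

$$\Sigma\in\mathcal C^*\cap\mathcal C(S_1,\mathcal V_r,\alpha).$$

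We work on this event. As $|\mathcal V_r|\le(m+1)^{2kr}$ and $|W|\le2m^2$, the tolerances for $\mathcal V_r$ and $\mathcal V'$ satisfy

$$\varepsilon_1\lesssim\sqrt{r\log(m/\delta)/T}\le\tau\rho,\qquad\varepsilon_2\lesssim\sqrt{\log(m/\delta)/T}\le\tau\lambda\sqrt\rho.$$

For $v\in\mathbb R^m$, let $Z_v=\sum_a\sum_{i\in\mathbf C_a}v_ib_i^\top F_a$ be the true latent part of $v^\top X$. Then

$$\|Z_v\|\le\kappa\lambda\|v\|_1,\qquad\|v\|_\Sigma^2\le\|Z_v\|^2+\|v\|^2.\tag{5}$$

If $u$ and $v$ have disjoint supports, then $u^\top\Sigma v=\langle Z_u,Z_v\rangle$. Call an index set $\mathbf I$ *admissible* if $1\le|\mathbf I|\le k+1$ and every true cluster has a basis disjoint from $\mathbf I$.

**Lemma 2 (Instruments).** *Let $v$ be supported on an admissible set $\mathbf I$. There is $y\in W$ such that the vector $y^\circ$, obtained by zeroing the entries of $y$ in $\mathbf I$, satisfies*

$$\|y^\circ\|_\Sigma\lesssim r^{-1/2},\qquad|v^\top\Sigma y^\circ|\gtrsim\lambda\|Z_v\|.$$

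*Proof.* If $Z_v=0$, take $y=e_i$ with $i\in\mathbf I$. Otherwise normalize $Z=Z_v$ to have norm one. Write $Z=\sum_a\theta_a^\top F_a$, summing over the at most $k+1$ clusters that meet $\mathbf I$. Condition 3 gives $\sum_a\|\theta_a\|^2\le\kappa$.

Choose a basis $J$ in each of these clusters, and place the entries $B_J^{-\top}\theta_a$ on $J$. We call the resulting vector a *copy*. It has latent part $Z$, at most $k(k+1)$ nonzero entries, and norm at most $\sqrt\kappa/\lambda$.

Let $K\ge2k(k+1)$ be a constant to be fixed below. Until then, hidden constants do not depend on $K$.

*Case $r<K$.* Take a copy $u$ supported outside $\mathbf I$. Since $v^\top\Sigma u=1$ and $\|u\|_1\lesssim1/\lambda$, some $l\notin\mathbf I$ has $|v^\top\Sigma e_l|\gtrsim\lambda$. Also $\|e_l\|_\Sigma\le1\le\sqrt{K/r}$. So $y=e_l$ works.

*Case $r\ge K$.* Put $q=\lfloor r/K\rfloor$. As $2q\le s$, there are $2q$ copies with disjoint supports. Let $u$ and $u'$ be the averages of the first and last $q$ copies. Each has latent part $Z$, at most $k(k+1)q\le r/2$ nonzero entries, and $\ell_1$ norm $O(1/\lambda)$. By (5),

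$$\|u\|_\Sigma^2,\ \|u'\|_\Sigma^2\le1+\kappa/(q\lambda^2)\lesssim K/\rho.$$

The truth is an $(r,\kappa)$-pilot, so Step 1 selects some $(r,\kappa)$-pilot, with covariance $\tilde\Sigma$. Since $u^\top\Sigma u'=1$, inequality (1) gives $u^\top\tilde\Sigma u'\ge1-O(K\tau)\ge1/2$. Hence some $l\in\operatorname{supp}u'$ has $|(\tilde\Sigma u)_l|\gtrsim\lambda$.

Let $h$ be the block of $\tilde R\tilde B^\top u$ belonging to the pilot cluster of $l$. For all $i$ in that cluster outside $\operatorname{supp}u$, we have $(\tilde\Sigma u)_i=\tilde b_i^\top h$. Taking $i=l$ and using $\|\tilde b_l\|\le\kappa\tilde\lambda$, we find a coordinate $t$ with $\tilde\lambda|h_t|\gtrsim\lambda$.

Let $y\in W$ be the weight vector of coordinate $t$ of this cluster's parcel. Form $y'$ by zeroing every marked set that meets $\operatorname{supp}u$. At least $r/2$ marked sets remain, and each contributes exactly $\tilde\lambda h_t/r$ to $y'^\top\tilde\Sigma u$. Thus $|y'^\top\tilde\Sigma u|\ge c_2\lambda$, where $c_2>0$ does not depend on $K$.

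By (5), both $y'$ and $y^\circ$ have squared $\Sigma$-norm at most $k^2\kappa^2\lambda^2+k/r\lesssim1/r$. The supports of $y'$ and $u$ together contain at most $2kr$ indices, so (1) gives

$$|y'^\top(\tilde\Sigma-\Sigma)u|\lesssim\tau\rho\cdot r^{-1/2}\sqrt{K/\rho}\lesssim\tau\sqrt K\lambda.$$

The vectors $y'$ and $y^\circ$ differ in $O(q)$ entries, each by at most $1/r$. Hence $\|Z_{y'}-Z_{y^\circ}\|\lesssim\lambda/K$. Finally, $y'^\top\Sigma u=\langle Z_{y'},Z\rangle$ and $v^\top\Sigma y^\circ=\langle Z,Z_{y^\circ}\rangle$. Therefore

$$|v^\top\Sigma y^\circ|\ge\big(c_2-O(\tau\sqrt K)-O(1/K)\big)\lambda.$$

Fix $K$ large in terms of $k$ and $\kappa$, and then take $\tau$ small. ∎

**Lemma 3 (Linear dependencies).** *Let $(B',R',\Omega')$ represent some $\Sigma'\in\mathcal C'$. If $v$ is supported on an admissible set and $B'^\top v=0$, then $\|Z_v\|\lesssim\tau\lambda\|v\|$.*

*Proof.* Take $y^\circ$ from Lemma 2. It has support disjoint from that of $v$, so $v^\top\Sigma'y^\circ=0$. The two vectors lie in a common member of $\mathcal V'$, and $\|v\|_\Sigma\le\|v\|_1\lesssim\|v\|$. By (1),

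$$\lambda\|Z_v\|\lesssim|v^\top\Sigma y^\circ|\lesssim\varepsilon_2r^{-1/2}\|v\|\lesssim\tau\lambda^2\|v\|.\qquad∎$$

**Lemma 4 (Measurement model).** *Every representation of a matrix in $\mathcal C'$ has at least the true cost. Equality holds only if it has the true measurement model.*

*Proof.* Call $J\subseteq\mathbf C_a$ *independent* if $\|B_J^\top x\|\ge\lambda\|x\|$ for all $x$. This property passes to subsets, forces $|J|\le k_a$, and holds for bases and singletons. For $D\subseteq\mathbf C_a$, let $\operatorname{rk}(D)$ be the largest size of an independent subset.

Let the representation have clusters $\mathbf C'_c$ and cover sizes $k'_c$. We claim that

$$\sum_a\operatorname{rk}(\mathbf C_a\cap\mathbf C'_c)\le k'_c.\tag{6}$$

Otherwise, $\mathbf C'_c$ contains a set $\mathbf I$ of size $k'_c+1$ that meets each true cluster in an independent set. This set misses at least $k_a$ elements of each core, so it is admissible. The $k'_c+1$ vectors $b'_i\in\mathbb R^{k'_c}$, $i\in\mathbf I$, have a linear dependency $v$ with $\|v\|=1$. Independence and condition 3 give $\|Z_v\|^2\ge\lambda^2/\kappa$, contradicting Lemma 3.

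An unsplit true cluster has rank $k_a$. If $\mathbf C_a$ is split into several nonempty parts, their ranks sum to at least $k_a+1$. To see this, suppose first that one part contains $k_a$ core elements. It then has rank $k_a$, and another part has rank at least one. Otherwise the core elements in each part are independent, and the ranks sum to at least $2k_a$.

Summing (6) over $c$ gives $\sum_ck'_c\ge\sum_ak_a$, with equality only if no true cluster is split. In that case there are at most $n$ clusters $\mathbf C'_c$. If there are exactly $n$, the partitions agree, and (6) forces the cover sizes to agree. ∎

**Lemma 5 (Proxies).** *For each $a$, there are vectors $U_{a,1},U_{a,2}\in\mathbb R^{k_a}$, linear in disjoint subsets of the variables in $\mathbf C_a$, whose true latent parts equal $F_a$. Replacing $\Sigma$ by any $\Sigma'\in\mathcal C^*$ changes each matrix $\operatorname{Cov}(U_{a,t},U_{b,t'})$ by $O(\tau\beta)$.*

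*Proof.* We use $\sqrt{\log(m/(s\delta))/T}\le\tau\beta\rho$.

*Case $s\le k+1$.* Take $U_{a,t}=B_J^{-1}X_J$ for two disjoint bases $J$. Here $\rho\lesssim\lambda^2$ and $\log(m/\delta)\lesssim\log(m/(s\delta))$, so $\varepsilon_2\lesssim\tau\beta\lambda^2$. The family $\mathcal V'$ contains all coordinate planes. By (1), the covariances change by $O(\varepsilon_2/\lambda^2)=O(\tau\beta)$.

*Case $s\ge k+2$.* Now every nonempty set of at most $k+1$ indices is admissible. The truth is an $(s,\kappa)$-pilot in $\mathcal C'$. By Lemma 4, the pilot of Step 2 has the true measurement model and at least $s$ marked sets per cluster. Denote its loadings and scale by $\tilde B$ and $\tilde\lambda$.

Fix $a$ and a marked set $J\subseteq\mathbf C_a$, and put $M=\tilde B_J^{-1}B_J$. For $i\in\mathbf C_a$, let $v$ be $e_i$ minus the vector with entries $\tilde B_J^{-\top}\tilde b_i$ on $J$. Then $\tilde B^\top v=0$, $\|v\|\le1+\kappa$, and $Z_v=(b_i-M^\top\tilde b_i)^\top F_a$. Lemma 3 therefore gives

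$$\|B_D-\tilde B_DM\|\lesssim\tau\lambda\qquad\text{for every }D\subseteq\mathbf C_a\text{ with }|D|=k_a.\tag{7}$$

Take $D$ to be a true basis. Since $\|\tilde B_D\|\lesssim\tilde\lambda$, we obtain $\sigma_{\min}(\tilde\lambda M)\gtrsim\lambda$. For marked $D$, (7) gives $\tilde\lambda\tilde B_D^{-1}B_D=\tilde\lambda M+O(\tau\lambda)$.

Each parcel $Y_{a,t}$ of Step 3 thus has true latent part $\Gamma_{a,t}F_a$ with $\sigma_{\min}(\Gamma_{a,t})\gtrsim\lambda$. Its noise covariance is at most $I/\lfloor s/2\rfloor$. Put $U_{a,t}=\Gamma_{a,t}^{-1}Y_{a,t}$. The coordinates of this vector have variance $O(1+1/(s\lambda^2))=O(1/\rho)$.

Since $|\mathcal V''|\le4n^2$ and $n\le m/s$, the tolerance of Step 3 is $O(\tau\beta\rho)$. Inequality (1) completes the proof. ∎

*Proof of Theorem 3.* The true graph has finite score. A minimizer $\hat{\mathcal G}$ therefore generates some $\Sigma'\in\mathcal C^*$, with latent matrix $R'\in\mathcal R(\hat{\mathcal G})$. By Lemma 4, it has the true measurement model, and hence $\dim(\hat{\mathcal G})\le\dim(\mathcal G^*)$.

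Under $\Sigma'$, write the latent part of $U_{a,t}$ as $P_{a,t}F'_a$. The proxies use disjoint variables, so Lemma 5 gives

$$P_{a,1}P_{a,2}^\top=I+O(\tau\beta),\qquad P_{a,t}R'_{ab}P_{b,t}^\top=R_{ab}+O(\tau\beta)\quad(a\ne b,\ t=1,2).$$

Take the polar decomposition $P_{a,1}=D_aQ_a$, with $D_a\succ0$ and $Q_a$ orthogonal. The first relation gives $P_{a,2}=(I+O(\tau\beta))D_a^{-1}Q_a$. The matrix with blocks $R''_{ab}=Q_aR'_{ab}Q_b^\top$ also belongs to $\mathcal R(\hat{\mathcal G})$. Since $\|R_{ab}\|\le1$, the second relation gives

$$D_aR''_{ab}D_b=R_{ab}+O(\tau\beta),\qquad D_a^{-1}R''_{ab}D_b^{-1}=R_{ab}+O(\tau\beta).$$

In orthonormal eigenbases of $D_a$ and $D_b$, an entry $x$ of $R''_{ab}$ appears on the two left sides as $\mu x$ and $x/\mu$ for some $\mu>0$. The number $x$ lies between these two. Hence $\|R''_{ab}-R_{ab}\|=O(\tau\beta)$, which is less than $\beta$ for small $\tau$. By condition 4, $\hat{\mathcal G}$ is not a rival, so $H(\hat{\mathcal G})=H(\mathcal G^*)$. ∎

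### A.5. Proof of Theorem 4

We use a standard testing argument. Let $P_0,\dots,P_M$ be models satisfying Assumption 1 whose graphs are pairwise algebraically inequivalent. For some $j\ge1$, the estimator returns the class of model $j$ with probability at most $\delta/M$ under $P_0$. Under $P_j$ it does so with probability at least $1-\delta$. The data processing inequality gives

$$T\max_j\mathrm{KL}(P_j\|P_0)\ge(1-\delta)\log(M/\delta)-\log2\ge\tfrac14\log(M/\delta).\tag{8}$$

Let $P_0$ have $n=\lfloor m/s\rfloor$ independent scalar covers, with cluster sizes in $[s,2s]$ and $|\mathbf C_1|=s$. All loadings equal $\lambda$, and all noise variances equal $\omega=1-\lambda^2\ge1/2$. Put

$$q_a=\frac{|\mathbf C_a|\lambda^2}{\omega+|\mathbf C_a|\lambda^2}\le2\rho,\qquad\text{so that}\qquad\Sigma_0^{-1}=\frac1\omega\Big(I-\sum_a\frac{q_a}{|\mathbf C_a|}\mathbf 1_{\mathbf C_a}\mathbf 1_{\mathbf C_a}^\top\Big).$$

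*Changing the clusters.* This part parallels the lower bound of Bunea et al. (2020). Swap a fixed variable of $\mathbf C_1$ with a variable of another cluster $\mathbf C_a$. There are $M=m-s\ge m/2$ choices. A swap preserves the determinant and the trace, and lowers $\mathbf 1_{\mathbf C}^\top\Sigma\mathbf 1_{\mathbf C}$ by $2(|\mathbf C|-1)\lambda^2$ for each of the two clusters involved. Thus

$$\mathrm{KL}(P_j\|P_0)=\tfrac12\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_j-\Sigma_0)\big)\le\lambda^2(q_1+q_a)/\omega\le8\lambda^2\rho.$$

*Adding an edge.* Add $F_1\to F_a$ with correlation $\beta$. There are $M=n-1\ge m/(4s)$ choices. The divergence from $P_0$ is the mutual information between the two clusters, namely

$$-\tfrac12\log(1-\beta^2q_1q_a)\le\beta^2q_1q_a\le4\beta^2\rho^2.$$

The same formula for a marginal on four variables gives the bound in Remark 1.

*Checking the assumptions.* The graphs force different entries of $\Sigma$ to vanish, so they are pairwise inequivalent. Conditions 1–3 are immediate. For condition 4, let $\mathcal G^*$ be one of these graphs and let $\mathcal G$ have the same measurement model. If $\mathcal G^*$ has no latent edge, then $\mathcal M(\mathcal G)\supseteq\mathcal M(\mathcal G^*)$, and $\mathcal G$ is not a rival by (3).

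Suppose $\mathcal G^*$ has the edge $F_1\to F_a$. If $\mathcal G$ has no collider-free path between $F_1$ and $F_a$, then $R'_{1a}=0$ throughout $\mathcal R(\mathcal G)$, and the distance is at least $\beta$. Otherwise, set the coefficients of all latent edges off one such path to zero. The correlations between consecutive covers on the path can then be chosen freely in $(-1,1)$.

- If the path contains no third cover, then $\mathcal M(\mathcal G)\supseteq\mathcal M(\mathcal G^*)$.
- If it contains a third cover, then $\dim(\mathcal G)\ge2m+2>\dim(\mathcal G^*)$. This is because, with three children per cover and nonzero loadings, $\Sigma$ determines $(B,R,\Omega)$ up to signs.

In both cases $\mathcal G$ is not a rival. Applying (8) to the two families gives the two terms of $T^*$, up to absolute constants. ∎

### A.6. Proofs of Proposition 1 and Corollary 1

*Part 1.* Markov equivalent graphs have the same $\mathcal M$. Conversely, choose distinct children $i_a,j_a,l_a$ of each latent variable. Define $\Phi_{ab}=\Sigma_{i_ai_b}$ for $a\ne b$, and $\Phi_{aa}=\Sigma_{i_aj_a}\Sigma_{i_al_a}/\Sigma_{j_al_a}$. For nonzero loadings, $\Phi=DRD$ with $D=\operatorname{diag}(b_{i_a})$.

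A latent d-separation holds exactly when the corresponding minor of $R$ vanishes throughout $\mathcal R(\mathcal G)$. Equivalently, the same minor of $\Phi$, with denominators cleared, belongs to $H(\mathcal G)$. Algebraically equivalent graphs thus have Markov equivalent latent DAGs. Attaching the same single-parent leaves preserves Markov equivalence.

*Part 2.* By part 1 and the dimension formula, SMR says that $R\notin\mathcal R(\mathcal G)$ for every rival with the true measurement model. There are finitely many such sets. Each is defined by vanishing partial correlations, and so is closed within the positive definite correlation matrices. The claim follows.

*Part 3.* Let $\mathcal G$ be a rival with the true measurement model. The set $\mathcal R(\mathcal G)$ is defined by the vanishing of the partial correlation of each variable with each earlier non-parent, given its parents. By (3), $\mathcal R(\mathcal G^*)\not\subseteq\mathcal R(\mathcal G)$. So $\mathcal G^*$ does not force one of these partial correlations to vanish.

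Take $R'\in\mathcal R(\mathcal G)$ and put $\eta=\kappa(d+1)\max_{a,b}|R'_{ab}-R_{ab}|$. We must show $\eta\ge\gamma$, and may assume $\eta<1$. On the at most $d+2$ variables involved, $(1-\eta)R\preceq R'\preceq(1+\eta)R$. Schur complements preserve these inequalities, so they also hold for the $2\times2$ conditional covariances $Q$ and $Q'$. Since $Q'_{12}=0$, we get $|Q_{12}|\le\eta\sqrt{Q_{11}Q_{22}}$. Hence $\gamma\le\eta$. ∎

*Corollary 1.* The first claim follows from part 1. With nonzero loadings, conditions 1–3 hold after scaling, with $k=1$, $s=3$ and suitable $\lambda,\kappa$. Part 2 supplies condition 4. For $\delta=1/T$, the quantity $T^*$ grows only logarithmically in $T$, so Theorem 3 applies for all large $T$.

If SMR fails, some graph that is not Markov equivalent to $\mathcal G^*$ generates $\Sigma$ with dimension at most $\dim(\mathcal G^*)$. Either this graph minimizes the population score, or no graph Markov equivalent to $\mathcal G^*$ does. ∎
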